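# Limits of Memoryless Fejér Projection Schemes for General Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many schemes for variational inequalities project once with a parameter $\rho$, search along a segment, and project again. We study all schemes of this form that use no other information about the feasible set, evaluate the mapping only at feasible points, and never increase the error on any strongly monotone Lipschitz problem. Suppose that the solution of such a problem lies on a smooth, positively curved part of the boundary, that the mapping does not vanish there, and that $\rho$ exceeds an explicit threshold. Then, from every other nearby boundary point, the error after $k$ steps is at least of order $k^{-1/2}$, whatever directions and step sizes are used. The algorithms of Noor, Wang and Xiu attain this order, and the threshold is sharp. We also show that keeping one normal vector from the previous iteration gives linear convergence on all strongly monotone Lipschitz problems, for every $\rho$ and with no extra projection.

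*Key words and phrases:* General variational inequalities, Projection method, Fejér monotonicity, Lower bounds.

*2020 Mathematics Subject Classification.* 90C33, 65K15.

## 1. INTRODUCTION

Given a nonempty closed convex set $K\subset\mathbb R^n$ and mappings $T,g:\mathbb R^n\to\mathbb R^n$, the general variational inequality of Noor [12] asks for $u^*$ with $g(u^*)\in K$ and

$$\langle T(u^*),g(u)-g(u^*)\rangle\ge0,\quad\forall\, g(u)\in K.\tag{1.1}$$

It contains the classical variational inequality and, when $K$ is a cone, the general complementarity problem.

As in [13], let $g$ be continuous and nonsingular, that is, $\|g(u)-g(v)\|\ge m\|u-v\|$ for some $m>0$. Its range is then closed, and is open by invariance of domain, so $g$ is a homeomorphism of $\mathbb R^n$. With $x=g(u)$ and $F=T\circ g^{-1}$, problem (1.1) asks for $x^*\in K$ with

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall\,x\in K.\tag{1.2}$$

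The mapping $T$ is $g$-monotone exactly when $F$ is monotone. We state all results and measure all errors in the variable $x$.

Noor, Wang and Xiu [13] solve (1.2) by iterations of the form

$$R=x-P_K(x-\rho F(x)),\qquad v=x-\eta R,\qquad x^+=P_K(x+\alpha d),\tag{1.3}$$

where $P_K$ is the projection onto $K$. Given $\sigma,\gamma\in(0,1)$, they let $\eta$ be the largest of $1,\gamma,\gamma^2,\dots$ with

$$\rho\langle F(x)-F(v),R\rangle\le\sigma\|R\|^2,\tag{1.4}$$

and take

$$d=-(\eta R+\eta F(x)+\rho F(v)),\qquad \alpha=(1-\sigma)\eta\|R\|^2/\|d\|^2.\tag{1.5}$$

Their first algorithm fixes $\rho$. The second uses $\rho_k=\min\{\theta\eta_{k-1},1\}$, where $\theta>0$ and $\eta_{-1}=1$. The search (1.4) needs neither a projection nor a Lipschitz constant. Convergence rests on the Fejér property: no step increases the distance to a solution. Remark 3.3 of [13] compares (1.5) with five earlier directions, among them those of Iusem and Svaiter [5] and of Wang, Xiu and Wang [20]. This raises the question of how much a further change of direction or step size can gain.

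Consider a strongly monotone $F$ with Lipschitz constant $L$. If $\rho L<1$, the direction of Solodov and Tseng [18], Sun [19] and He [3] gives linear convergence. For related methods that search along a segment, Solodov [16] and Y.R. He [4] obtained sublinear upper bounds. Lower bounds valid for all first-order methods, such as those of [21], decay geometrically, so they cannot explain this difference. We know of no earlier lower bound for the family (1.3).

In this paper we prove the following for strongly monotone Lipschitz problems.

- If the mapping is nonzero at the solution, the boundary there is smooth and curved, and $\rho$ exceeds an explicit threshold, then no memoryless Fejér scheme (1.3) started nearby on the boundary converges faster than $k^{-1/2}$ (Theorem 3.5). The algorithms of [13] attain this order (Theorem 3.6).
- The threshold is sharp. In the worst case over all problems it is $\rho L=1$ (Theorem 3.7 and Remark 3.8).
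- A scheme that remembers one normal vector of $K$ converges linearly for every fixed $\rho$ (Theorem 3.10).

The lower bound does not apply to methods that reduce $\rho$ sufficiently, that project onto the intersection of $K$ with a half-space [17], or that give up the Fejér property. Adaptive methods such as [9, 14] are also outside its scope.

## 2. PRELIMINARIES

For $p\in K$ let $N_K(p)=\{a:\langle a,y-p\rangle\le0\ \ \forall\,y\in K\}$ be the normal cone. The following facts are standard.

**Lemma 2.1.** *We have $p=P_K(z)$ if and only if $p\in K$ and $z-p\in N_K(p)$. The mapping $P_K$ is nonexpansive.*

Each result below states which of the following conditions it needs.

**Assumptions.**

(i) $F$ is continuous and monotone, and the solution set $S$ of (1.2) is nonempty.

(ii) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(iii) $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in\mathbb R^n$, where $\mu>0$.

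(iv) $n\ge2$, $M:=\|F(x^*)\|>0$, $K$ has nonempty interior, and $\partial K$ is of class $C^2$ near $x^*$.

Under (ii) and (iii) there is exactly one solution $x^*$, and (iv) is used only in that case. Under (iv), let $\nu(x)$ be the outer unit normal at $x\in\partial K$, so that $F(x^*)=-M\nu(x^*)$. Let $0\le\kappa_-\le\kappa_+$ be the least and greatest principal curvatures at $x^*$.

Fix an interval $I=[\rho_-,\rho_+]\subset(0,\infty)$, possibly a single point. For $x\in K$ put

$$w_\rho=P_K(x-\rho F(x)),\qquad R_\rho=x-w_\rho,\qquad q_\rho=R_\rho/\rho-F(x).$$

The residue $R_\rho=R_\rho(x)$ vanishes exactly at solutions. By Lemma 2.1, $q_\rho\in N_K(w_\rho)$, and hence

$$\langle F(x),R_\rho\rangle\ge\|R_\rho\|^2/\rho.\tag{2.1}$$

**Lemma 2.2** (cf. [15]). *Under (ii), $R_\rho$ is Lipschitz with constant $2+\rho L$. If (iii) also holds, then*

$$\frac{\rho\mu}{1+\rho L}\|x-x^*\|\le\|R_\rho(x)\|\le(2+\rho L)\|x-x^*\|.$$

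*Proof.* The Lipschitz estimate and the upper bound follow from nonexpansiveness. Adding $\langle q_\rho,w_\rho-x^*\rangle\ge0$ and $\langle F(x^*),w_\rho-x^*\rangle\ge0$ gives

$$\langle R_\rho-\rho(F(x)-F(x^*)),\,x-x^*-R_\rho\rangle\ge0.$$

Thus $\rho\mu\|x-x^*\|^2\le(1+\rho L)\|R_\rho\|\,\|x-x^*\|$. □

**Lemma 2.3.** *Assume (ii)–(iv), and let $\lambda_-<M\kappa_-$ and $\lambda_+>M\kappa_+$. There is a neighborhood $U$ of $x^*$ such that, for all $x\in K$ close enough to $x^*$ and all $\rho\in I$, we have $w_\rho\in\partial K$, $q_\rho=\|q_\rho\|\nu(w_\rho)$, and*

$$\langle q_\rho,w_\rho-p\rangle\ge\tfrac12\lambda_-\|p-w_\rho\|^2,\quad\forall\,p\in K\cap U,\tag{2.2}$$

$$\langle q_\rho,w_\rho-p\rangle\le\tfrac12\lambda_+\|p-w_\rho\|^2,\quad\forall\,p\in\partial K\cap U.\tag{2.3}$$

*Proof.* As $x\to x^*$, we have $w_\rho\to x^*$ and $\|q_\rho\|\to M$, uniformly on $I$. Since $q_\rho\in N_K(w_\rho)$, the first two claims follow.

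In suitable orthonormal coordinates centered at $x^*$, the set $K$ is locally $\{(p',p_n):p_n\ge\psi(p')\}$, where $\psi\in C^2$, $\psi(0)=0$ and $\nabla\psi(0)=0$. For $p\in K$ and $w\in\partial K$ put $t=p_n-\psi(p')\ge0$ and $\xi'=p'-w'$. As $p,w\to x^*$, Taylor's formula gives

$$\langle\nu(w),w-p\rangle=(1+o(1))t+\tfrac12\langle\nabla^2\psi(0)\xi',\xi'\rangle+o(\|\xi'\|^2),$$

$$\|p-w\|^2=(1+o(1))\|\xi'\|^2+o(t).$$

The eigenvalues of $\nabla^2\psi(0)$ lie in $[\kappa_-,\kappa_+]$, and $t=0$ when $p\in\partial K$. This proves (2.2) and (2.3). □

The next lemma uses Kirszbraun's theorem [6]: a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant. Its use for monotone mappings goes back to Minty [10].

**Lemma 2.4.** *Assume (ii) and (iii), and let $y\in\mathbb R^n$ satisfy*

$$\langle F(p),p-y\rangle>0,\quad\forall\,p\in K.\tag{2.4}$$

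*Then there is a Lipschitz, strongly monotone $F':\mathbb R^n\to\mathbb R^n$ with $F'=F$ on $K$ and $F'(y)=0$.*

*Proof.* By (2.4), $y\notin K$. Define $F_0=F$ on $K$ and $F_0(y)=0$. The ratios

$$\frac{\langle F(p),p-y\rangle}{\|p-y\|^2}\quad\text{and}\quad\frac{\|F(p)\|}{\|p-y\|}$$

are continuous on $K$, and the first is positive. As $\|p\|\to\infty$, the first has lower limit at least $\mu$ and the second has upper limit at most $L$. So $F_0$ is strongly monotone and Lipschitz on $K\cup\{y\}$, with some constants $\mu'$ and $L'$.

For $t=\mu'/L'^2$, the map $\mathrm{Id}-tF_0$ has Lipschitz constant at most $(1-\mu'^2/L'^2)^{1/2}<1$. Extend it to a strict contraction $\Phi$ of $\mathbb R^n$, and take $F'=(\mathrm{Id}-\Phi)/t$. □

## 3. ALGORITHMS AND CONVERGENCE

The lower bound rests on the following idea. A projection reveals a supporting hyperplane of $K$ at $w_\rho$, but none at the current point $x$. A scheme therefore cannot rule out that $K$ is slightly larger near $x$, and that the solution lies on a small disc just outside $K$. A step that moves away from no point of this disc must be almost normal to $K$, and the second projection cancels it. Arguing with problems that a method cannot tell apart is classical [11].

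**Definition 3.1.** Assume (ii) and (iii), and let $x\in K$. A *rival problem* at $x$ is a pair $(F',K')$ such that

(a) $F'$ is Lipschitz and strongly monotone on $\mathbb R^n$, with any constants, and $F'=F$ on $K$;

(b) $K'\supset K$ is closed and convex, and $P_{K'}(x-\rho F(x))=w_\rho$ for all $\rho\in I$.

A point $z\in\mathbb R^n$ is *safe* at $x$ if $\|P_{K'}(z)-y\|\le\|x-y\|$ for every rival problem, where $y$ is the solution of that problem.

Note that $(F,K)$ is one of its own rivals. We consider the following general scheme.

**Algorithm 3.1.**

*Initial step:* Choose $x^0\in K$ and set $k=0$.

*Iterative step:* If $x^k$ is the solution, stop. Otherwise choose any $z^k$ that is safe at $x^k$, and set $x^{k+1}=P_K(z^k)$.

**Remark 3.2.** By a *memoryless Fejér scheme* we mean a rule with two properties. It computes $z$ from $x$, from projections $w_\rho$ with $\rho\in I$, and from values of $F$ at feasible points. It also satisfies $\|P_K(z)-x^*\|\le\|x-x^*\|$ for every strongly monotone Lipschitz problem and every feasible $x$.

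Such a rule receives the same answers on each rival problem, so its output is safe. Algorithm 3.1 is more general still, since the safe point may be selected with knowledge of $x^*$.

**Remark 3.3.** For every monotone problem and every solution $y$, it is shown in [13, Section 3] that (1.3)–(1.5) give

$$\|x^+-y\|^2\le\|x-y\|^2-(1-\sigma)^2\eta^2\|R\|^4/\|d\|^2.\tag{3.1}$$

Under (ii), the test (1.4) holds whenever $\rho L\eta\le\sigma$, so

$$\eta\ge\min\{1,\gamma\sigma/(\rho L)\}.\tag{3.2}$$

Thus both algorithms of [13] are cases of Algorithm 3.1, with $I=\{\rho\}$ and $I=[\min\{1,\theta,\theta\gamma\sigma/L\},1]$ respectively.

We first show how a disc of possible solutions limits a safe step.

**Lemma 3.4.** *Assume (ii) and (iii). Let $x\in K$, let $\nu\in N_K(x)$ be a unit vector, and let $0<h\le s$. Suppose that each point $y$ of*

$$D=\{x+h\nu+\tau:\ \tau\perp\nu,\ \|\tau\|\le s\}$$

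*satisfies (2.4) and*

$$\langle q_\rho,y-w_\rho\rangle<0,\quad\forall\,\rho\in I.\tag{3.3}$$

*Then every $z$ that is safe at $x$ satisfies $P_K(z)\in\partial K$ and $\|P_K(z)-x\|\le h^2/(2s)$.*

*Proof.* Put

$$K'=\{p:\ \langle\nu,p-x\rangle\le h,\ \ \langle q_\rho,p-w_\rho\rangle\le0\ \ \forall\,\rho\in I\}.$$

This set contains $K$ and $D$. Since $x-\rho F(x)=w_\rho+\rho q_\rho$ and $q_\rho\in N_{K'}(w_\rho)$, it satisfies Definition 3.1(b). By Lemma 2.4, each $y\in D$ solves a rival problem on this same set $K'$.

Write $p=P_{K'}(z)=x+t\nu+\tau$ with $\tau\perp\nu$. Then $t\le h$, and safety gives

$$\|p-x\|^2\le2\langle p-x,y-x\rangle,\quad\forall\,y\in D.$$

Take $y=x+h\nu-s\tau/\|\tau\|$, or $y=x+h\nu$ if $\tau=0$. We obtain $t^2+\|\tau\|^2\le2ht-2s\|\tau\|$. Hence

$$t\ge0,\qquad\|\tau\|\le\frac{2ht-t^2}{2s}\le\frac{h^2}{2s}\le s.$$

Next, (2.4) applied to the point $x\in K$ and the center of $D$ gives $\langle F(x),\nu\rangle<0$. Also $\langle R_\rho,\nu\rangle\ge0$, because $w_\rho\in K$. Thus $\langle q_\rho,\nu\rangle>0$, and by (3.3),

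$$\langle q_\rho,p-w_\rho\rangle\le\langle q_\rho,x+h\nu+\tau-w_\rho\rangle<0,\quad\forall\,\rho\in I.$$

Since $q_\rho$ and $w_\rho$ are continuous on the compact interval $I$, the set $K'$ coincides near $p$ with the half-space $\langle\nu,\cdot-x\rangle\le h$. Therefore $z-p$ is a nonnegative multiple of $\nu$, and $z=x+t'\nu+\tau$ with $t'\ge0$.

Now $P_K(x+t'\nu)=x$, so $\|P_K(z)-x\|\le\|\tau\|$. Finally, $\langle\nu,z-x\rangle\ge0$ shows that $z$ is not interior to $K$, so $P_K(z)\in\partial K$. □

To find such a disc, we use the quantity

$$E_\rho(p)=\langle F(p),x-p\rangle+\langle q_\rho,R_\rho\rangle.$$

Put $\xi=p-w_\rho$. Since $x-p=R_\rho-\xi$ and $F(x)=R_\rho/\rho-q_\rho$,

$$E_\rho(p)=\tfrac1\rho\langle R_\rho,R_\rho-\xi\rangle-\langle F(p)-F(x),p-x\rangle+\langle q_\rho,\xi\rangle.\tag{3.4}$$

We compare this with the quadratic form

$$\begin{aligned}Q_{\mu,\lambda}(R,\xi)&=\tfrac1\rho\langle R,R-\xi\rangle-\mu\|R-\xi\|^2-\tfrac\lambda2\|\xi\|^2\\&=\left(\tfrac1\rho-\mu\right)\|R\|^2+\left(2\mu-\tfrac1\rho\right)\langle R,\xi\rangle-\left(\mu+\tfrac\lambda2\right)\|\xi\|^2,\end{aligned}$$

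whose discriminant is

$$\left(2\mu-\tfrac1\rho\right)^2-4\left(\mu-\tfrac1\rho\right)\left(\mu+\tfrac\lambda2\right)=\frac{1-2\rho\lambda(\rho\mu-1)}{\rho^2}.\tag{3.5}$$

We can now prove the main result.

**Theorem 3.5.** *Assume (ii)–(iv) and*

$$2\rho_-M\kappa_-(\rho_-\mu-1)>1.\tag{3.6}$$

*There are $C,\delta>0$, depending only on $F$, $K$ and $I$, such that every sequence of Algorithm 3.1 with $x^0\in\partial K$ and $0<\|x^0-x^*\|\le\delta$ is infinite and satisfies*

$$\|x^k-x^*\|\ge\left(\|x^0-x^*\|^{-2}+Ck\right)^{-1/2},\quad\forall\,k\ge0.$$

*Proof.* Choose $0<\lambda_-<M\kappa_-$ with $2\rho_-\lambda_-(\rho_-\mu-1)>1$. The same inequality then holds for all $\rho\in I$. By (3.5), $Q_{\mu,\lambda_-}$ is negative definite, uniformly on $I$.

Let $x\in\partial K$ with $e=\|x-x^*\|$ small and positive, and let $U$ be as in Lemma 2.3. By (3.4), (iii) and (2.2), we have $E_\rho(p)\le Q_{\mu,\lambda_-}(R_\rho,\xi)$ for $p\in K\cap U$. Moreover, $\|p-x\|\le\|R_\rho\|+\|\xi\|$, and $\|R_\rho\|$ is comparable to $e$ by Lemma 2.2. Hence there is $\beta>0$, independent of $x$, such that

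$$\langle F(p),x-p\rangle\le\Gamma-2\beta\left(e^2+\|p-x\|^2\right),\quad\forall\,p\in K\cap U,\tag{3.7}$$

where $\Gamma=\min_{\rho\in I}\langle q_\rho,w_\rho-x\rangle$. Taking $p=x$ in (3.7) and in (2.3) gives $\Gamma\ge2\beta e^2$ and $\Gamma=O(e^2)$.

We apply Lemma 3.4 with

$$\nu=\nu(x),\qquad h=(\Gamma-\beta e^2)/M,\qquad s=\varepsilon e,$$

where $\varepsilon>0$ is a constant chosen below. For small $e$ we have $0<h\le s$. Each $y\in D$ then satisfies $\|y-x\|\le2\varepsilon e$ and $\langle M\nu,y-x\rangle=\Gamma-\beta e^2$.

The map $F+M\nu(\cdot)$ is Lipschitz on $\partial K$ near $x^*$ and vanishes at $x^*$. So there is $C_1$, independent of $x$ and $\varepsilon$, with

$$\|q_\rho-M\nu\|\le C_1e,\qquad\|F(p)+M\nu\|\le C_1(e+\|p-x\|).$$

Fix $\varepsilon<\beta/(4C_1)$. For $y\in D$ and $\rho\in I$,

$$\begin{aligned}\langle q_\rho,y-w_\rho\rangle&\le-\Gamma+\langle M\nu,y-x\rangle+\langle q_\rho-M\nu,y-x\rangle\\&\le(2C_1\varepsilon-\beta)e^2<0,\end{aligned}$$

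which is (3.3). For $p\in K\cap U$, inequality (3.7) gives

$$\begin{aligned}\langle F(p),p-y\rangle&=-\langle F(p),x-p\rangle+\langle M\nu,y-x\rangle-\langle F(p)+M\nu,y-x\rangle\\&\ge\beta\left(e^2+\|p-x\|^2\right)-2C_1\varepsilon e\,(e+\|p-x\|)\\&\ge(\beta-4C_1\varepsilon)\left(e^2+\|p-x\|^2\right)>0.\end{aligned}$$

For $p\in K\setminus U$, we use (ii), (iii) and (1.2) to get

$$\langle F(p),p-y\rangle\ge\mu\|p-x^*\|^2-(M+L\|p-x^*\|)\|y-x^*\|.$$

For small $e$ this is positive at all such $p$, because $\|p-x^*\|$ is bounded away from zero and $\|y-x^*\|=O(e)$. Thus (2.4) holds on $D$.

Lemma 3.4 now yields $C_2,\delta>0$ such that, if $x\in\partial K$ and $0<e\le\delta$, every safe $z$ satisfies

$$P_K(z)\in\partial K,\qquad\|P_K(z)-x\|\le h^2/(2s)\le C_2e^3.$$

Decrease $\delta$ so that $C_2\delta^2\le1/4$, and put $e_k=\|x^k-x^*\|$. Safe steps do not increase $e_k$. By induction, $x^k\in\partial K$ and $0<e_k(1-C_2e_k^2)\le e_{k+1}\le e_k$ for all $k$. Since $(1-t)^{-2}\le1+4t$ on $[0,1/4]$, we obtain $e_{k+1}^{-2}\le e_k^{-2}+4C_2$. Summing completes the proof. □

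The algorithms of [13] already attain this order.

**Theorem 3.6.** *Assume (ii) and (iii), and let either algorithm of [13] generate an infinite sequence. Then $\|x^k-x^*\|=O(k^{-1/2})$. If $F(x^*)\ne0$, then also $\liminf_k k\|x^k-x^*\|>0$, whatever the set $K$, the starting point and the parameters.*

*Proof.* Put $e_k=\|x^k-x^*\|$. By (3.1) the iterates are bounded, and hence so are the directions $d_k$. By (3.1), (3.2) and Lemma 2.2, $e_{k+1}^2\le e_k^2-ce_k^4$ for some $c>0$. Thus $e_{k+1}^{-2}\ge e_k^{-2}+c$, which proves the first claim.

It follows that $d_k+(\eta_k+\rho_k)F(x^*)\to0$. If $F(x^*)\ne0$, then $\|d_k\|$ is eventually bounded away from zero, and $\|x^{k+1}-x^k\|\le\alpha_k\|d_k\|\le Ce_k^2$. So $e_{k+1}^{-1}\le e_k^{-1}+2C$ for large $k$. □

We next show that condition (3.6) is sharp. Case (a) below uses the known step of [3, 18, 19], and is included for comparison.

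**Theorem 3.7.** *Assume (ii) and (iii), and suppose that either*

*(a) $\rho_-L<1$, or*

*(b) assumption (iv) holds and $2\rho_-M\kappa_+(\rho_-L-1)<1$.*

*Then there is $\zeta<1$ such that at each $x\in K\setminus\{x^*\}$ close enough to $x^*$ some safe $z$ satisfies $\|P_K(z)-x^*\|\le\zeta\|x-x^*\|$.*

*Proof.* Take $\rho=\rho_-$, drop this subscript, and put $r=\|R\|$. It suffices to find $d\ne0$ such that

$$\langle d,x-y\rangle\ge cr\|d\|\tag{3.8}$$

for the solution $y$ of every rival problem, with $c>0$ independent of $x$. Indeed, $z=x-crd/\|d\|$ then satisfies $\|z-y\|^2\le\|x-y\|^2-c^2r^2$, and Lemmas 2.1 and 2.2 give the claim.

Every such $y$ satisfies $\langle q,w-y\rangle\ge0$ and, by monotonicity, $\langle F(p),p-y\rangle\ge0$ for $p\in K$. Hence, for $p\in K$,

$$\langle F(p)+q,x-y\rangle\ge E(p),\qquad\|F(p)+q\|\le L\|p-x\|+r/\rho.\tag{3.9}$$

In case (a), (3.4) gives $E(w)\ge(1/\rho-L)r^2$. So $d=F(w)+q$ satisfies (3.8).

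In case (b), choose $\lambda_+>M\kappa_+$ with $2\rho\lambda_+(\rho L-1)<1$. By (3.5), with $L$ in place of $\mu$, there are constants $\vartheta\in\mathbb R$ and $\beta>0$ such that $Q_{L,\lambda_+}(R,\vartheta R)=2\beta r^2$. Write $R=R'-t\nu(w)$ with $R'\perp\nu(w)$ and $t\ge0$. Let $\varepsilon>0$ be a small constant.

If $t\le\varepsilon r$, take $p=P_K(w+\vartheta R')$. The point $w+\vartheta R'$ lies in the tangent plane at $w$. Therefore $p\in\partial K$, and $\xi=p-w$ satisfies $\|\xi-\vartheta R\|\le|\vartheta|\varepsilon r+O(r^2)$. For small $\varepsilon$ and $r$, (3.4) and (2.3) give $E(p)\ge Q_{L,\lambda_+}(R,\xi)\ge\beta r^2$. By (3.9), $d=F(p)+q$ satisfies (3.8).

If $t>\varepsilon r$, take $d=F(w)$. Then

$$\langle d,x-y\rangle\ge\langle F(w),R\rangle\ge\langle F(x),R\rangle-Lr^2\ge\|q\|\varepsilon r-Lr^2.$$

Both $\|q\|$ and $\|d\|$ tend to $M$ as $x\to x^*$, so (3.8) holds again. □

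**Remark 3.8.** Let $K$ be the unit disc in the plane and $F(x)=L(x-\bar x)$, with $\|\bar x\|>1$. Then $\mu=L$, $\kappa_\pm=1$ and $M=L(\|\bar x\|-1)$. Theorems 3.5 and 3.7 therefore cover all cases except

$$2\rho_-L(\rho_-L-1)(\|\bar x\|-1)=1.$$

Whenever $\rho_-L>1$, condition (3.6) holds for large $\|\bar x\|$. So the best worst-case rate of Algorithm 3.1 is linear if $\rho_-L<1$, and has order exactly $k^{-1/2}$ if $\rho_-L>1$. We do not treat the cases of equality.

The rival set in Lemma 3.4 has no normal vector at $x$ in the direction $\nu$. Yet the second projection of the previous iteration supplies a normal vector at $x$ for free. Retaining it leads to the following method.

**Algorithm 3.2.**

*Initial step:* Choose $x^0\in K$, $\sigma,\gamma\in(0,1)$ and $\rho>0$. Set $a^0=0$ and $k=0$.

*Iterative step:* Compute $R^k=R_\rho(x^k)$, and stop if it is zero. Otherwise find $\eta_k$ and $v^k=x^k-\eta_kR^k$ by the search (1.4). Set

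$$\varphi_k=\eta_k\langle F(v^k),R^k\rangle,\qquad b^k=F(v^k)+a^k,\qquad\alpha_k=\varphi_k/\|b^k\|^2,$$

$$x^{k+1}=P_K(x^k-\alpha_kF(v^k)),\qquad a^{k+1}=(x^k-x^{k+1})/\alpha_k-F(v^k).$$

**Remark 3.9.** With $a^k$ replaced by $0$, the update is that of Iusem and Svaiter [5]. Normal vectors were used in subgradient methods in [7]. Bello Cruz, Díaz Millán and Phan [1] brought them into extragradient methods, proved convergence, and suggested that well-chosen normals improve the speed. Here the normal is recycled from the last projection and changes only the step size.

**Theorem 3.10.** *Assume (i). Algorithm 3.2 is well defined. If it generates an infinite sequence, that sequence converges to a solution $x^*$, and the following hold for every $\rho>0$.*

*(a) Under (ii), $\min_{j\le k}\|R^j\|=O(k^{-1/2})$.*

*(b) Under (ii), if $\operatorname{dist}(x^k,S)\le\chi\|R^k\|$ for some $\chi$ and all $k$, then $\|x^k-x^*\|=O(\zeta^k)$ for some $\zeta<1$. In particular, this holds under (ii) and (iii).*

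*Proof.* We omit the index $k$, mark the next iterate by $+$, and put $r=\|R\|$. The search terminates by continuity, and $a\in N_K(x)$ by Lemma 2.1. Thus $\langle a,R\rangle\ge0$, and (1.4) and (2.1) give

$$\|b\|r\ge\langle F(v),R\rangle\ge(1-\sigma)\langle F(x),R\rangle\ge(1-\sigma)r^2/\rho.\tag{3.10}$$

So $b\neq0$ and $\alpha>0$. Put $\ell=\alpha\|b\|=\varphi/\|b\|$ and $\Delta=x-x^+$. Then $\ell^2=\alpha\varphi$. Since $x=P_K(x+\alpha a)$, nonexpansiveness and (3.10) give $\|\Delta\|\le\ell\le r$.

For $y\in S$ we have $\langle F(v),v-y\rangle\ge0$. Also $\langle a,\Delta\rangle\ge0$ and $\varphi=\langle F(v),x-v\rangle$. Hence, by Lemma 2.1,

$$\begin{aligned}\|x^+-y\|^2&\le\|x-y\|^2-\|\Delta\|^2+2\alpha\langle F(v),y-x^+\rangle\\&\le\|x-y\|^2-\|\Delta\|^2+2\alpha\langle b,\Delta\rangle-2\alpha\varphi\\&\le\|x-y\|^2-\ell^2.\end{aligned}\tag{3.11}$$

So $\{x^k\}$ and $\{v^k\}$ are bounded, and $\ell_k\to0$. Moreover,

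$$\alpha\|a^+\|=\operatorname{dist}(x-\alpha F(v),K)\le\alpha\|F(v)\|,$$

so $\{b^k\}$ is bounded. Thus $\varphi_k\to0$, and $\eta_kr_k^2\to0$ by (3.10).

Suppose that $\inf_kr_k>0$. Then $\eta_k\to0$, and the failure of (1.4) at $\eta_k/\gamma$ gives

$$\rho\|F(x^k)-F(x^k-\gamma^{-1}\eta_kR^k)\|>\sigma r_k$$

for large $k$. This contradicts uniform continuity on bounded sets. So some cluster point is a solution, and by (3.11) the whole sequence converges to it.

Now assume (ii). Below, $C$ denotes constants independent of $k$. We use Fukushima's gap function [2],

$$G(x)=\max_{p\in K}\left\{\langle F(x),x-p\rangle-\frac{\|x-p\|^2}{2\rho}\right\}=\langle F(x),R\rangle-\frac{r^2}{2\rho}.$$

By (2.1), $\frac12\langle F(x),R\rangle\le G\le\langle F(x),R\rangle$. Put $c_0=(1-\sigma)\min\{1,\gamma\sigma/(\rho L)\}$. Then (3.2), (3.10) and monotonicity give

$$c_0G\le\varphi\le2G,\qquad\varphi\ge c_0r^2/\rho.\tag{3.12}$$

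Let $t=\|\Delta\|/\ell\in[0,1]$ and $\omega=r/\|b\|$. By Lemma 2.2, $r^+\le(3+\rho L)r$. Taking $p=x^+-R^+$ in the definition of $G(x)$, we find

$$\begin{aligned}G^+-G&\le\langle F(x^+)-F(x),R^+\rangle-\langle F(x),\Delta\rangle+\frac{2\langle R^+,\Delta\rangle+\|\Delta\|^2}{2\rho}\\&\le-\langle F(v),\Delta\rangle+Cr\|\Delta\|.\end{aligned}$$

By Lemma 2.1, $\langle F(v),\Delta\rangle\ge\|\Delta\|^2/\alpha=t^2\varphi$. Also $r\|\Delta\|\le r\ell=\omega\varphi$. With (3.12), this yields

$$G^+\le(1-c_0t^2+C\omega)\,G.\tag{3.13}$$

On the other hand, $b^+=\Delta/\alpha+F(v^+)-F(v)$ and $\|v^+-v\|\le r^++\|\Delta\|+r\le Cr$. So

$$\|b^+\|\le(t+C\omega)\|b\|.\tag{3.14}$$

Define $\Psi=\log G+2c_0\log\|b\|$. Applying $\log s\le s-1$ to (3.13) and (3.14), we obtain a constant $C_3$ with

$$\Psi^+-\Psi\le-c_0(t^2-2t+2)+C_3\omega\le-c_0+C_3\omega.$$

For each $k\ge1$ there are now two cases.

*Case 1: $C_3\sum_{j<k}\omega_j\le c_0k/2$.* Then $\Psi_k\le\Psi_0-c_0k/2$. Since $G\ge r^2/(2\rho)$ and $\|b\|\ge(1-\sigma)r/\rho$,

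$$r_k^{\,2+2c_0}\le C\exp(-c_0k/2).$$

So $r_k$ is exponentially small. Under the hypothesis of (b), so is $\operatorname{dist}(x^k,S)$.

*Case 2: $C_3\sum_{j<k}\omega_j>c_0k/2$.* By the Cauchy–Schwarz inequality, $\sum_{j<k}\omega_j^2\ge c_1k$, where $c_1=(c_0/(2C_3))^2$. By (3.12), $\ell_j\ge c_0\omega_jr_j/\rho$. Thus (3.11) gives

$$\operatorname{dist}(x^{j+1},S)^2\le\operatorname{dist}(x^j,S)^2-(c_0/\rho)^2\omega_j^2r_j^2.$$

Summing over $j<k$ gives $\min_{j<k}r_j^2\le C/k$. Under the hypothesis of (b), iterating the same inequality gives

$$\operatorname{dist}(x^k,S)^2\le\operatorname{dist}(x^0,S)^2\exp\left(-\frac{c_0^2c_1k}{\rho^2\chi^2}\right).$$

The two cases together prove (a). They also prove (b), because (3.11) implies $\|x^k-x^*\|\le2\operatorname{dist}(x^k,S)$. Under (ii) and (iii), the hypothesis of (b) follows from Lemma 2.2. □

Part (b) also applies when $F$ is affine and monotone and $K$ is polyhedral. In that case $\operatorname{dist}(x,S)\le\chi\|R_\rho(x)\|$ whenever the residue is small [8], and the iterates are bounded. For comparison with part (a), inequality (3.1) gives only $O(k^{-1/4})$ for the algorithms of [13].

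## 4. EXAMPLES AND ITERATION COUNTS

The counts below are proved bounds, not the results of experiments. We use $\sigma=0.5$ and $\gamma=0.8$, as in [13].

**Example 4.1.** The first test problem of [13] has $F(x)=Hx+c$, where $H$ is symmetric with eigenvalues in $(999,1001)$, and $K$ is the ball of radius $10^5$ about the origin. In the dimensions tested, $\|H^{-1}c\|\le46219\sqrt{200}/999<700$. The constraint is therefore inactive, and $F(x^*)=0$. The mapping also vanishes at the solution $u^*=0$ of the second test problem. Neither test could reveal the behavior in Theorem 3.5.

Now take any positive radius $\varrho\le\|c\|/1002$. Then $F(x^*)=-\lambda x^*$ with $\lambda\ge0$, and $\|c\|\le(1001+\lambda)\varrho$. So $\lambda\ge1$, $\|x^*\|=\varrho$ and $M\kappa_-=\lambda$.

With the parameters $\rho=1$ and $\theta=400$ of [13], Remark 3.3 allows $I=[0.15,1]$ for both algorithms, and (3.6) holds. From every point $x^0\ne x^*$ of the sphere close enough to $x^*$, both algorithms converge with order exactly $k^{-1/2}$. No other safe choice of direction or step size improves this order.

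**Example 4.2.** The same obstruction occurs in a complementarity problem, with explicit constants. Let

$$K=\mathbb R^2_+,\qquad F(x)=(2x_1,\,2x_2+2),\qquad x^0=(1/2,0),\qquad\rho_-\ge1.$$

The solution is $x^*=0$. At $x=(r,0)$ with $0<r\le1/2$, we have $w_\rho=0$, $\|R_\rho\|=r$ and $q_\rho=(-(2-1/\rho)r,\,-2)$.

Take $\nu=(0,-1)$, $h=3r^2/8$ and $s=r/5$, so that $h\le s$. The points of $D$ are $y=(y_1,-h)$ with $4r/5\le y_1\le6r/5$. For $p\in K$ and $\rho\in I$,

$$\langle F(p),p-y\rangle\ge2h-\tfrac12y_1^2\ge\left(\tfrac34-\tfrac{18}{25}\right)r^2>0,\qquad\langle q_\rho,y-w_\rho\rangle\le\left(\tfrac34-\tfrac45\right)r^2<0.$$

By Lemma 3.4, a safe step stays on $\partial K$ and has length at most $45r^3/128<r^3/2$. It therefore leads to a point $(r^+,0)$ with $r(1-r^2/2)\le r^+\le r$. Hence $(r^+)^{-2}\le r^{-2}+2$, and every sequence of Algorithm 3.1 satisfies

$$\|R_\rho(x^k)\|=\|x^k-x^*\|\ge(2k+4)^{-1/2}.$$

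For Algorithm 3.2 with $\rho=1$, the search always returns $\eta=0.8^7$. The first step gives $a^1=(0,-2)$. From then on $a^k=(0,-2)$ and $x^{k+1}=(1-\eta)x^k$. So $\|R^k\|\le\frac12(1-0.8^7)^{k-1}$. Table 4.1 compares the two bounds. Its last row uses the stopping tolerance of [13].

| Tolerance | Any case of Alg. 3.1 | Alg. 3.2 |
|---|---|---|
| $10^{-2}$ | at least $4998$ | at most $18$ |
| $10^{-4}$ | at least $5\cdot10^{7}-2$ | at most $38$ |
| $10^{-8}$ | at least $5\cdot10^{15}-2$ | at most $77$ |

Table 4.1: Iterations needed to bring the residue within a tolerance in Example 4.2
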